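# A stretched exponential worst-case viscosity threshold for an optimal control problem governed by a planar phase-field fracture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the viscosity $\eta$ in one time step of a regularized fracture model must be if one value is to serve all boundary forces in an $L^2$-ball and all previous phase-fields in an $H^1$-ball around the intact state. The domain is a polygon, the material is isotropic with Lamé constants $\mu>0$, $\lambda\ge0$, and the phase-field length is fixed. As the residual stiffness $\kappa$ tends to zero, the threshold $\eta_*$ for unique solvability with a coercive linearization satisfies
$$\log\eta_*\asymp\kappa^{-1/3}\log^{2/3}(1/\kappa).$$
This holds for any fixed positive radii of the two balls, uniformly in the irreversibility penalty. Without the $H^1$-bound, the order is $\kappa^{-1/2}\log(1/\kappa)$. For every $\eta$ between a fixed power of $1/\kappa$ and our lower bound, we construct a tracking problem whose unique global minimizer satisfies a strong second-order condition, but at which the sequential quadratic programming (SQP) step obeys no superlinear error estimate.

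**Mathematics Subject Classification.** 49M15, 49M41, 74R10, 35J57.

**Keywords and phrases:** Optimal control, phase-field fracture, time step restriction, SQP method, lower bound.

## 1. Introduction

This work is concerned with the size of the viscous regularization behind the SQP convergence theory of Hehl and Neitzel [1]. Their problem has a boundary force $q$ as control. The state $\mathbf u=(u,\varphi)$ consists of a displacement and a phase-field. With the operators defined in Section 2, the problem is

$$\min_{q_a\le q\le q_b,\ \mathbf u}\ J(\mathbf u,q):=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|_Q^2 \tag{NLP}$$

subject to

$$F(\mathbf u)=Bq. \tag{EL}$$

The equation describes one time step of fracture propagation. It contains the previous phase-field $\varphi^-$, a residual stiffness $\kappa$, a penalty parameter $\gamma$, and a viscous term $\eta(\varphi-\varphi^-)$. Local quadratic convergence is proven in [1] under the assumption that $\eta$ is large enough. Since $\eta$ is a physical viscosity divided by the step length, this is a time step restriction. We ask how far it can be relaxed.

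In a computation with several steps, $\eta$ is chosen before $\varphi^-$ is known, and the energy controls $\varphi^-$ in $H^1$. We therefore look for values of $\eta$ that work whenever $\|q\|_Q\le M$ and $\|1-\varphi^-\|_{H^1}\le D$.

We first recall what is known. The control problem goes back to [2], and its viscous version was studied in [3, 4], with a regularization as in [5]. These papers obtain well-posedness for large $\eta$ from higher integrability of the strain, *cf.* [6]. The same tool is used for viscous staggered schemes in [7], and uniqueness for the parabolic Ambrosio-Tortorelli system is shown in [8] under an integrability assumption. Convergence of SQP methods under weaker second-order conditions is proven in [9], but for a smooth reduced functional, which presupposes a well-posed state equation. Without viscosity, loss of uniqueness and stability in gradient damage models is classical, see *e.g.* [10]. We know of no published result that determines the order of the required viscosity in $\kappa$.

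For a polygon, an isotropic material with $\lambda\ge0$, a fixed phase-field length, fixed $M>0$ and $D\ge D_0>0$, the answer for small $\kappa$ is given by

$$\Lambda:=\min\left\{\frac{(DL)^{2/3}}{\kappa^{1/3}},\ \frac{L}{\kappa^{1/2}}\right\},\qquad L:=\log\frac1\kappa. \tag{1.1}$$

- If $\eta\ge e^{C\Lambda}$, then (EL) has exactly one solution for all such data, and its linearization is coercive (Theorem 4.3).
- If $\kappa^{-k_0}\le\eta\le e^{c\Lambda}$, with a fixed exponent $k_0$, then each of these properties fails for some such data (Theorem 6.4).
- In the latter range, the conclusions of the convergence theorems of [1] can fail although their second-order condition holds (Theorem 7.1).

Thus no time step that is polynomial in $\kappa$ works uniformly, even for small loads and previous phase-fields of arbitrarily small surface energy. These are worst-case statements. The constructed $\varphi^-$ depends on $\kappa,\eta,\gamma$, and we do not claim that it arises in an evolution from the intact state. The constants $c$ and $C$ are not matched.

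The order (1.1) has a simple explanation. Let two wedges with $\varphi\approx m$ be separated by a wedge with $\varphi\approx\sqrt\kappa$ over $N$ dyadic scales. This costs a Dirichlet energy of order $m^2N$. A relative displacement of the two wedges reaches the smallest scale damped by a factor $\exp(-cN\sqrt\kappa/m)$, and a loss of a small power of $\kappa$ is affordable. The conditions $m\le1$, $m^2N\lesssim D^2$ and $N\sqrt\kappa/m\lesssim L$ then allow $N\approx\Lambda$.

Several of our tools come from other areas. For scalar equations, exponents of the order of the inverse square root of the contrast are due to Piccinini and Spagnolo [11], see also the sector examples in [12]. We use Widman's hole-filling technique [13] and a trace inequality of Adams type [14]. Our wedge solutions come from the Stroh formalism [15], and we use them in the manner of Bueckner's weight functions [16]. Slow convergence of Newton's method at singular roots is well known [17]. The new point here is how large the viscosity can be while such roots still occur.

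The paper is organized as follows. Section 2 fixes the setting, and Section 3 collects basic facts on (EL). Section 4 proves the upper bound. In Section 5 we construct an auxiliary phase-field that concentrates the strain, and in Section 6 we turn it into unstable and degenerate solutions. Section 7 treats the SQP method. Two technical arguments are deferred to the appendix.

## 2. Problem setting and assumptions

The following is assumed throughout.

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^2$ is a bounded, connected Lipschitz polygon. The Dirichlet boundary $\Gamma_D$ is a nonempty finite union of closed segments of positive length, and $\Gamma:=\partial\Omega\setminus\Gamma_D$ is nonempty. The elasticity tensor is $\mathbb Ce=2\mu e+\lambda\operatorname{tr}(e)I$ with $\mu>0$ and $\lambda\ge0$. The numbers $\varepsilon\in(0,1)$, $M>0$ and $D_0>0$ are fixed.

Generic constants $c,C>0$ depend only on these data. They do not depend on $\kappa$, $\eta$, $\gamma>0$ or $D\in[D_0,\infty]$. The phrase "$\kappa$ small" and the symbol $o(1)$ refer to $\kappa\to0$, uniformly in the other parameters. Note that $\Lambda\ge\kappa^{-1/3}$ for small $\kappa$.

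We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. We set $|e|_{\mathbb C}^2:=\mathbb Ce:e$ and denote the symmetric part of $a\otimes n$ by $a\odot n$. The finite set $\mathcal V$ consists of the corners of $\Omega$ and the endpoints of $\Gamma_D$. Let
$$V_u:=H^1_D(\Omega;\mathbb R^2),\qquad V:=V_u\times H^1(\Omega),\qquad Q:=L^2(\Gamma;\mathbb R^2).$$
Inequalities between controls are understood componentwise.

We use Korn's inequalities, the local Schauder estimates in the interior and at flat boundaries [18], and the following two results.

**(E1)** For each $a_0\in(0,1)$ there is $\bar p(a_0)>2$ with the following property. For $2\le p\le\bar p(a_0)$ and measurable $a$ with $a_0\le a\le1$, the operator $-\operatorname{div}(a\mathbb Ce(\cdot))$ is an isomorphism from $W_D^{1,p}$ onto $W^{-1,p}:=(W_D^{1,p'})^*$. Its inverse is bounded uniformly in such $a$. See [6].

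**(E2)** For $s>1$ close to one and $f\in L^s$, the solution of $-\varepsilon\Delta\psi+\psi/\varepsilon=f$, $\partial_n\psi=0$, satisfies $\|\psi\|_{W^{2,s}}\le C_s\|f\|_{L^s}$. See [19], Chapter 4. This is also a standing assumption in [1].

Put $p_0:=\min\{\bar p(1/4),3\}$, and fix $p_1\in(2,p_0)$ such that (E2) holds for $1<s\le p_1/2$. These exponents do not depend on $\kappa$. For any $p$ with $2<p\le\min\{p_1,\bar p(\kappa)\}$, let
$$W:=W_D^{1,p}(\Omega;\mathbb R^2)\times W^{2,p/2}(\Omega).$$

With $g(\varphi):=(1-\kappa)\varphi^2+\kappa$, the operators in (EL) are $\langle Bq,\mathbf v\rangle:=(q,v^u)_Q$ and

$$\begin{aligned}\langle F(\mathbf u),\mathbf v\rangle:={}&(g(\varphi)\mathbb Ce(u),e(v^u))+\varepsilon(\nabla\varphi,\nabla v^\varphi)-\tfrac1\varepsilon(1-\varphi,v^\varphi)\\&+\big((1-\kappa)\varphi|e(u)|_{\mathbb C}^2+\eta(\varphi-\varphi^-)+\gamma[(\varphi-\varphi^-)^+]^3,\,v^\varphi\big)\end{aligned}$$

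for $\mathbf v=(v^u,v^\varphi)\in V$. Thus $F$ is the sum of the phase-field and penalization operators of [1]. Solutions are sought in $W$. The linearization $F'(\mathbf u):V\to V^*$ is symmetric, with quadratic form

$$\begin{aligned}F'(\mathbf u)[\mathbf v]={}&\int_\Omega g(\varphi)|e(v^u)|_{\mathbb C}^2+4(1-\kappa)\varphi v^\varphi\,\mathbb Ce(u):e(v^u)+(1-\kappa)(v^\varphi)^2|e(u)|_{\mathbb C}^2\\&+\int_\Omega\varepsilon|\nabla v^\varphi|^2+\big(\tfrac1\varepsilon+\eta+3\gamma[(\varphi-\varphi^-)^+]^2\big)(v^\varphi)^2.\end{aligned}\tag{2.1}$$

**Definition 2.2.** Let $\mathcal D(D)$ be the set of all $(q,\varphi^-)\in Q\times W^{2,p/2}$ with
$$\|q\|_Q\le M,\qquad 0\le\varphi^-\le1,\qquad\|1-\varphi^-\|_{H^1}\le D.$$
We call $\eta$ *sufficient* if, for all data in $\mathcal D(D)$, (EL) has exactly one solution $\mathbf u$ and $F'(\mathbf u)$ is coercive on $V$. The threshold $\eta_*(\kappa,\gamma,D)$ is the infimum of all $\eta_0\geq 0$ such that every $\eta\ge\eta_0$ is sufficient.

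## 3. Preliminary results for (EL)

The facts in this section are standard, *cf.* [2–4]. We include short proofs to keep track of $\kappa$. Equation (EL) is the Euler-Lagrange equation of

$$\mathcal E(\mathbf u):=\frac12\int_\Omega\Big(g(\varphi)|e(u)|_{\mathbb C}^2+\varepsilon|\nabla\varphi|^2+\frac{(1-\varphi)^2}\varepsilon+\eta(\varphi-\varphi^-)^2+\frac\gamma2[(\varphi-\varphi^-)^+]^4\Big)-(q,u)_Q.$$

**Lemma 3.1.** *For data in $\mathcal D(D)$, there is a solution of (EL) that minimizes $\mathcal E$ on $V$. Every solution satisfies $0\le\varphi\le1$ and*

$$\|e(u)\|+\int_\Omega g(\varphi)|e(u)|_{\mathbb C}^2\le\frac C\kappa,\qquad\eta\|\varphi-\varphi^-\|^2\le C(D^2+\kappa^{-2}).\tag{3.1}$$

*Proof.* Truncating $\varphi$ to $[0,1]$ does not increase $\mathcal E$, so the direct method yields a minimizer with $0\le\varphi\le1$. It satisfies (EL) for bounded $v^\varphi$, and it belongs to $W$ by (E1) and (E2).

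For any solution, the test functions $v^\varphi=(\varphi-1)^+$ and $v^\varphi=\min\{\varphi,0\}$ give $0\le\varphi\le1$. Testing with $(u,0)$ gives the first estimate. Testing with $(0,\varphi-\varphi^-)$ gives the second, since $(\nabla\varphi,\nabla(\varphi-\varphi^-))\ge-D^2/4$. □

**Lemma 3.2.** *Let $\mathbf u\in W$ with $0\le\varphi\le1$ and $e(u)\in L^{p_0}$. Then $F'(\mathbf u)$ is a compact perturbation of a coercive operator. If $\mathbf v\in V$ and $F'(\mathbf u)\mathbf v\in W^{-1,p}\times L^{p/2}$, then $\mathbf v\in W$.*

*Proof.* The map $v^\varphi\mapsto v^\varphi e(u)$ is compact from $H^1$ to $L^2$, and the terms of (2.1) without $e(u)$ are coercive. Since $p<p_0$, we have $v^\varphi e(u)\in L^p$, so (E1) gives $v^u\in W^{1,p}$. All lower order terms in the equation for $v^\varphi$ then lie in $L^{p/2}$, and (E2) applies. □

## 4. A sufficient condition on the viscosity

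In this section, $(u,\varphi)$ is an arbitrary solution for data in $\mathcal D(D)$.

### 4.1. Decay of the elastic energy

For $x\in\overline\Omega$ and $T\subset\Omega$ we set

$$E(x,r):=\int_{\Omega\cap B_r(x)}g(\varphi)|e(u)|_{\mathbb C}^2+\frac{\sqrt r}\kappa,\qquad\operatorname{osc}_T\varphi:=\Big(\frac1{|T|^2}\int_T\int_T|\varphi(y)-\varphi(y')|^4\Big)^{1/4}.$$

We call $B_r(x)$ *conical* if $\Omega\cap B_r(x)$ is a disc, a half-disc, or a sector with vertex $x\in\mathcal V$, and each open straight side lies entirely in $\Gamma$ or in $\Gamma_D$. Up to similarity there are only finitely many such configurations.

**Lemma 4.1.** *Let $B_r(x)$ be conical, $T:=\Omega\cap B_r(x)\setminus\overline{B_{r/2}(x)}$ and $\Theta:=1+\kappa^{-1/2}\operatorname{osc}_T\varphi$. Then*
$$E(x,r/2)\le e^{-c/\Theta}E(x,r).$$

*Proof.* Let $\mathfrak r=0$ if a side lies in $\Gamma_D$. Otherwise let $\mathfrak r$ be the $L^2(T)$-projection of $u$ onto the infinitesimal rigid motions. The inequalities of Korn and Sobolev, the trace theorem, scaling and (3.1) give
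$$\|u-\mathfrak r\|_{L^4(T)}\le C\|e(u)\|_{L^{4/3}(T)},\qquad\|u-\mathfrak r\|_{L^2(\Gamma\cap B_r(x))}\le C\sqrt r/\kappa.$$

We test with $\zeta(u-\mathfrak r)$, where $\zeta$ is a cut-off function supported in $B_r(x)$ with $\zeta=1$ on $B_{r/2}(x)$ and $|\nabla\zeta|\le C/r$. Writing $G:=\sqrt{g(\varphi)}$ and applying Hölder's inequality twice, we obtain
$$\int_{\Omega\cap B_{r/2}(x)}G^2|e(u)|_{\mathbb C}^2\le C\frac{\sqrt r}\kappa+\frac Cr\|G\|_{L^4(T)}\|G^{-1}\|_{L^4(T)}\int_TG^2|e(u)|_{\mathbb C}^2.$$

The function $\sqrt g$ is $1$-Lipschitz and at least $\sqrt\kappa$. Hence $G(y)/G(y')\le1+\kappa^{-1/2}|\varphi(y)-\varphi(y')|$, and the factor in front of the last integral is at most $C\Theta$. It follows that
$$E(x,r/2)\le C\Theta\,\big(E(x,r)-E(x,r/2)\big),$$
which proves the claim. □

**Proposition 4.2.** *There is $C_1>0$ such that, for small $\kappa$ and $\eta\ge e^{C_1\Lambda}$,*

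$$\int_\Omega|e(u)|^2\psi^2\le C\kappa^4\big(\varepsilon\|\nabla\psi\|^2+\eta\|\psi\|^2\big)\qquad\forall\,\psi\in H^1(\Omega).\tag{4.1}$$

*Proof.* Let $c_0,R_0$ be the constants of Lemma A.1. That lemma and $n$ applications of Lemma 4.1 give, for $x\in\overline\Omega$ and $r\le R_0$,

$$E(x,c_08^{-n}r)\le\exp\Big(-c\sum_{j=1}^n\Theta_j^{-1}\Big)E(x,r).\tag{4.2}$$

The numbers $\Theta_j$ belong to disjoint annular sets $T_j$ whose radii are at least $c_08^{-n}r$. Since $\Theta_j\le2\kappa^{-1/2}$, we have in particular

$$E(x,r')\le C(r'/r)^{c\sqrt\kappa}E(x,r)\qquad\text{for }0<r'\le r\le R_0.\tag{4.3}$$

Let $n:=\lceil K\Lambda\rceil$, with $K\ge1$ to be chosen, and put $r_*:=c_08^{-n}R_0$. Assume $\eta\ge\kappa^{-4}r_*^{-2}$. We claim that the sum in (4.2), for $r=R_0$, is at least $cKL$.

If $\Lambda=L\kappa^{-1/2}$, this follows from $\Theta_j\le2\kappa^{-1/2}$. Otherwise $D^2\le L\kappa^{-1/2}$, and (3.1) yields
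$$|T_j|^{-1}\int_{T_j}|\varphi-\varphi^-|^4\le Cr_*^{-2}\kappa^{-2}\eta^{-1}\le C\kappa^2.$$
By the Sobolev-Poincaré inequality, $\Theta_j\le C(1+\kappa^{-1/2}\|\nabla\varphi^-\|_{L^2(T_j)})$. Two applications of the Cauchy-Schwarz inequality give
$$\sum_j\Theta_j^{-1}\ge\frac{n^2}{\sum_j\Theta_j}\ge\frac{cn^2}{n+D\sqrt{n/\kappa}}\ge c\min\Big\{n,\frac{n^{3/2}\sqrt\kappa}D\Big\}\ge cKL.$$

Since $E(x,R_0)\le C/\kappa$, we can fix $K$ so that $E(x,r_*)\le C\kappa^6$. The assumption on $\eta$ then follows from $\eta\ge e^{C_1\Lambda}$ for a suitable $C_1$. By (4.3) and $g\ge\kappa$,

$$\int_{\Omega\cap B_r(x)}|e(u)|^2\le C\kappa^5(r/r_*)^{c\sqrt\kappa}\qquad\text{for }x\in\overline\Omega,\ r\le r_*.\tag{4.4}$$

Finally, extend $\psi$ to $\mathbb R^2$ by an operator that is bounded in both $L^2$ and $H^1$. Let $\psi_j$ be its piecewise mean on the nested grids of side length $2^{-j-1}r_*$, $j\ge0$. On a square $S$ of generation $j$, Poincaré's inequality gives $|\psi_{j+1}-\psi_j|^2\le C\int_S|\nabla\psi|^2$. With (4.4) we get
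$$\|(\psi_{j+1}-\psi_j)e(u)\|\le C\kappa^{5/2}2^{-cj\sqrt\kappa}\|\psi\|_{H^1},\qquad\|\psi_0e(u)\|\le C\kappa^{5/2}r_*^{-1}\|\psi\|.$$
Summation over $j$ costs a factor $C\kappa^{-1/2}$. As $\psi_j\to\psi$ almost everywhere and $r_*^{-2}\le\eta$, Fatou's lemma gives (4.1). □

### 4.2. Uniqueness and coercivity

**Theorem 4.3.** *Under Assumption 2.1 there are $C_1,\kappa_0>0$ such that, for $\kappa\le\kappa_0$, $\gamma>0$ and $D\in[D_0,\infty]$, every $\eta\ge e^{C_1\Lambda}$ is sufficient.*

*Proof.* The mixed term in (2.1) is bounded in modulus by $\frac12g(\varphi)|e(v^u)|_{\mathbb C}^2+8(v^\varphi)^2|e(u)|_{\mathbb C}^2$. Coercivity therefore follows from (4.1) and Korn's inequality.

Let $(u_i,\varphi_i)$, $i=1,2$, be solutions. Put $\psi:=\varphi_1-\varphi_2$ and $X:=\|\psi(|e(u_1)|+|e(u_2)|)\|$. The displacement equations give $\|e(u_1-u_2)\|\le CX/\kappa$. We subtract the phase-field equations, test with $\psi$, and drop the monotone terms. By (4.1),
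$$\varepsilon\|\nabla\psi\|^2+\eta\|\psi\|^2\le CX\|e(u_1-u_2)\|\le C\kappa^3\big(\varepsilon\|\nabla\psi\|^2+\eta\|\psi\|^2\big).$$
For small $\kappa$ this forces $\psi=0$, and hence $u_1=u_2$. Existence was shown in Lemma 3.1. □

Unique solvability and invertibility of the linearization are the properties for which a large viscosity is invoked in [1], Section 3.

**Remark 4.4.** Suppose that $D$ and the $C^{0,\vartheta}$-seminorm of $\varphi^-$ are bounded independently of $\kappa$. We may then start (4.2) at $r=R_0\kappa^{1/(2\vartheta)}$. Below this scale the $\Theta_j$ are bounded, so $n$ of order $L$ suffices and the condition on $\eta$ becomes polynomial in $1/\kappa$. For superpolynomial $\eta$, the examples below therefore cannot be bounded in both $H^1$ and a Hölder space.

## 5. An auxiliary phase-field with concentrated strain

### 5.1. The auxiliary phase-field

We place the origin in $\Gamma\setminus\mathcal V$ and use polar coordinates $(r,\theta)$. We fix $R\le1/7$ such that $\Omega\cap B_{7R}$ is the upper half-disc $B_{7R}^+$, with its flat side in $\Gamma$. Let
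$$s_0:=4/p_1-4/p_0\in(0,1),\qquad r_v:=\kappa^{5/s_0},\qquad k_0:=20/s_0.$$

**Assumption 5.1.** In Sections 5 and 6, $\kappa$ is small, $\kappa^{-k_0}\le\eta\le e^{c_2\Lambda}$, and
$$m:=c_1\sqrt\kappa\,\Lambda/L,\qquad\delta:=\sqrt\kappa/m,\qquad\ell:=\kappa^{-1/8}\eta^{-1/2}.$$

The constant $c_1\le1/2$ is fixed in the proof of Lemma 6.2. After that $c_2$ is chosen, and then the bound on $\kappa$. Generic constants do not depend on $c_1$ or $c_2$. From (1.1) we read off

$$m\le c_1,\quad m^2\Lambda\le D^2,\quad\delta=\frac L{c_1\Lambda}=o(1),\quad\ell\le\kappa^9,\quad\log\frac1\ell\le c_2\Lambda.\tag{5.1}$$

We choose three functions, each of which is the eighth power of a smooth function with values in $[0,1]$.

- The function $b(r)$ vanishes for $r\le\rho$, equals one for $r\ge R$, and satisfies $\|1-b\|_{H^1}\le D_0/4$. Since points have zero capacity, this is possible for a fixed small $\rho>0$.
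- The function $h(\theta)$ is constant near $0$, positive on $[0,\pi/4)$, and zero on $[\pi/4,3\pi/4]$. It satisfies $h(\pi-\theta)=h(\theta)/2$ for $0\le\theta\le\pi/4$.
- The function $\xi(r)$ equals one on $[4\ell,\rho/4]$ and vanishes outside $[3\ell,\rho/3]$. The $j$-th derivative of its eighth root is bounded by $C_jr^{-j}$.

The auxiliary phase-field and its local length scale are
$$\varphi_0:=2\sqrt\kappa+m\,\xi(r)h(\theta)+(1-4\sqrt\kappa)\,b(r),\qquad\omega(x):=\kappa^{1/16}(|x|+\ell).$$
We have $\|m\xi h\|_{H^1}^2\le Cm^2\log(1/\ell)\le Cc_2D^2$. Hence, for small $c_2$,

$$2\sqrt\kappa\le\varphi_0\le1-2\sqrt\kappa,\qquad\partial_n\varphi_0=0,\qquad\|1-\varphi_0\|_{H^1}\le D/2.\tag{5.2}$$

Differentiating the eighth powers and using $\varphi_0\ge\sqrt\kappa$, we also find

$$|\nabla^j\varphi_0|\le C\varphi_0^{1-j/8}(|x|+\ell)^{-j}\le C\varphi_0\,\omega^{-j},\qquad1\le j\le8.\tag{5.3}$$

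### 5.2. A weight function

On $4\ell\le r\le\rho/4$, the stiffness $g(\varphi_0)$ equals $a(\theta):=g(2\sqrt\kappa+mh(\theta))$. We construct an exact equilibrium for this coefficient.

**Lemma 5.2.** *There are fixed vectors $U_1\ne U_2$ with the following property. For small $\kappa$ there exist $\beta\in(0,C\delta]$, a vector field $w$ and a function $\Phi$, both smooth on $\{x_2\ge0\}\setminus\{0\}$, such that:*

1. *$a\,\mathbb Ce(w)=\operatorname{cof}\nabla^2\Phi$, and $\Phi$ and $\nabla\Phi$ vanish for $x_2=0$.*
2. *$|w|\le Cr^{-\beta}$ and $|\nabla^j\Phi|\le C\sqrt\kappa\,r^{1-j-\beta}$ for $r\le1$ and $j=0,1,2$.*
3. *$|\nabla^j\Phi|\le C\kappa$ for $\rho/4\le r\le\rho$ and $j=0,1,2$.*
4. *As $\kappa\to0$, $w(x_1,0)$ converges locally uniformly on $\{x_1\neq0\}$ to the function $w_0$ that equals $U_1$ for $x_1>0$ and $U_2$ for $x_1<0$.*

*Proof.* We make the ansatz
$$w_\pm=r^{\pm\delta\nu}U(\theta),\qquad\Psi_\pm=\pm m\sqrt\kappa\,r^{\pm\delta\nu}P(\theta),$$
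with $\mathbb R^2$-valued $U,P$, and require

$$a\,\mathbb Ce(w_\pm)e_\theta=\partial_r\Psi_\pm,\qquad a\,\mathbb Ce(w_\pm)e_r=-r^{-1}\partial_\theta\Psi_\pm.\tag{5.4}$$

Insert $\nabla w_\pm=r^{\pm\delta\nu-1}(\pm\delta\nu\,U\otimes e_r+U'\otimes e_\theta)$. Solving the first equation for $U'$ and substituting it into the second shows that (5.4) is equivalent to

$$\begin{pmatrix}U\\P\end{pmatrix}'=\nu\,\mathsf N_\pm\begin{pmatrix}U\\P\end{pmatrix},\qquad\mathsf N_\pm:=\begin{pmatrix}\pm\delta N_1&(\kappa/a)N_2\\-(a/m^2)N_3&\pm\delta N_1^T\end{pmatrix},\tag{5.5}$$

where
$$N_1=-e_r\otimes e_\theta-\frac{\lambda\,e_\theta\otimes e_r}{\lambda+2\mu},\quad N_2=\frac{e_r\otimes e_r}\mu+\frac{e_\theta\otimes e_\theta}{\lambda+2\mu},\quad N_3=\frac{4\mu(\lambda+\mu)}{\lambda+2\mu}\,e_r\otimes e_r.$$
We impose $P(0)=P(\pi)=0$.

*The limit problem.* As $\kappa\to0$, we have $a/m^2\to h^2$ and $\kappa/a\to\frac15\mathbf 1_{[\pi/4,3\pi/4]}$, pointwise and boundedly. Both matrices $\mathsf N_\pm$ thus converge in $L^1(0,\pi)$ to the same limit $\mathsf N_0$. Define the positive definite matrices
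$$K_1:=\int_0^{\pi/4}h^2N_3,\qquad K_2:=\int_{3\pi/4}^\pi h^2N_3,\qquad Z:=\frac15\int_{\pi/4}^{3\pi/4}N_2.$$

Consider the solution of the limit system with initial value $(U_1,0)$. On the first interval, $U=U_1$. On the middle interval, $P=-\nu K_1U_1$. On the last interval, $U=U_2:=U_1-\nu^2ZK_1U_1$. Therefore
$$P(\pi)=-\nu K_2\,(K_1^{-1}+K_2^{-1}-\nu^2Z)\,K_1U_1.$$

By symmetry $Z$ is diagonal. The choice of $h$ gives $K_2=\frac14OK_1O$ with $O=\operatorname{diag}(-1,1)$, and $(K_1)_{12}>0$. The off-diagonal entry of $K_1^{-1}+K_2^{-1}$ is thus $-3(K_1^{-1})_{12}\ne0$, so this matrix is not a multiple of $Z$. Its two eigenvalues relative to $Z$ are therefore positive and distinct.

It follows that the determinant of the map $U(0)\mapsto P(\pi)$ has a simple zero $\nu_0>0$. For a kernel vector $U_1\neq0$ we have $U_2\ne U_1$.

*Perturbation.* The fundamental matrix of $Y'=\nu\mathsf NY$ depends smoothly, in the supremum norm, on $(\nu,\mathsf N)\in\mathbb R\times L^1$. By the implicit function theorem, the simple zero continues smoothly to all $\mathsf N$ near $\mathsf N_0$. At a simple zero the $2\times2$ matrix has rank one, so a nonzero column of its adjugate is a smooth choice of kernel vector.

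We obtain bounded solutions $(\nu_\pm,U_\pm,P_\pm)$ of the boundary value problem, which converge uniformly to the same limit solution. Since $\|\mathsf N_+-\mathsf N_-\|_\infty\le C\delta$, the smooth dependence and (5.5) give

$$\|P_\pm\|_{C^1}\le C,\qquad\|P_+-P_-\|_{C^1}\le C\delta.\tag{5.6}$$

*Conclusion.* Put $\beta_\pm:=\delta\nu_\pm$, $\beta:=\beta_-$, $w:=\frac12(w_++w_-)$ and $\Psi:=\frac12(\Psi_++\Psi_-)$. By (5.4), the columns of $a\mathbb Ce(w_\pm)$ are $-\partial_2\Psi_\pm$ and $\partial_1\Psi_\pm$. Symmetry of the stress thus means $\operatorname{div}\Psi_\pm=0$. Integration along rays gives $\Psi=(-\partial_2\Phi,\partial_1\Phi)$ with
$$\Phi=\frac{m\sqrt\kappa}2\,r\Big(\frac{r^{\beta_+}P_+}{1+\beta_+}-\frac{r^{-\beta_-}P_-}{1-\beta_-}\Big)\cdot e_\theta.$$
This proves 1, 2 and 4. For $\rho/4\le r\le\rho$, the two contributions to $\Phi$, $\Psi$ and $\nabla\Psi$ cancel up to a factor $O(\delta)$, by (5.6). Since $m\sqrt\kappa\,\delta=\kappa$, this proves 3. □

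### 5.3. Concentration of the strain

For measurable $\varphi$ with $0\le\varphi\le1$, let $u(\varphi,q)\in V_u$ solve $(g(\varphi)\mathbb Ce(u),e(v))=(q,v)_Q$ for all $v\in V_u$. As in Lemma 3.1, $\|e(u(\varphi,q))\|\le C\|q\|_Q/\kappa$.

**Proposition 5.3.** *There are fixed smooth loads $q_1,q_2$ with the following properties. They are constant outside $B_\rho$, their components are strictly positive, and $\|q_i\|_Q\le M/2$. If $c_2/c_1$ is small, $\varphi^{(i)}=\varphi_0$ on $B_\rho^+$, and $\|\varphi^{(i)}-\varphi_0\|_\infty\le\kappa^2$ for $i=1,2$, then*
$$\max_{i=1,2}\ \sup_{B_{4\ell}^+}\big|e(u(\varphi^{(i)},q_i))\big|\ge c\,\kappa^{-1/8}\sqrt\eta.$$

*Proof.* Let $\zeta(r)$ equal one on $[2\ell,\rho/2]$ and vanish outside $[\ell,\rho]$, with $|\zeta^{(j)}|\le Cr^{-j}$ for $j\le2$. Set
$$\Xi:=g(\varphi_0)\mathbb Ce(\zeta w)-\operatorname{cof}\nabla^2(\zeta\Phi).$$
By Lemma 5.2, $\Xi$ is supported in the two half-rings $\ell\le r\le4\ell$ and $\rho/4\le r\le\rho$. On both we have $g(\varphi_0)\le a$, and $g(\varphi_0)\le5\kappa$ wherever $\nabla\zeta\ne0$. Consequently,

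$$|\Xi|\le C\sqrt\kappa\,\ell^{-1-\beta}\ \text{ on the inner ring},\qquad|\Xi|\le C\kappa\ \text{ on the outer ring}.\tag{5.7}$$

Since $\zeta\Phi\in H_0^2(\Omega)$, the field $\operatorname{cof}\nabla^2(\zeta\Phi)$ is orthogonal to all symmetric gradients. For any loads of norm at most $M$, the difference $v:=u(\varphi^{(1)},q_1)-u(\varphi^{(2)},q_2)$ therefore satisfies
$$(q_1-q_2,\zeta w)_Q=(\Xi,e(v)).$$
The energy estimate for the difference gives $\kappa\|e(v)\|\le C\|q_1-q_2\|_{V_u^*}+C\kappa$. With (5.7) we obtain

$$(q_1-q_2,\zeta w)_Q\le C\sqrt\kappa\,\ell^{1-\beta}\sup_{B_{4\ell}^+}|e(v)|+C_*\|q_1-q_2\|_{V_u^*}+C\kappa,\tag{5.8}$$

where $C_*$ does not depend on the loads.

There is a smooth $q_0$, compactly supported in $I:=\{0<|x_1|<\rho/4,\ x_2=0\}$, such that
$$(q_0,w_0)_Q>C_*\|q_0\|_{V_u^*}.$$
Otherwise the Hahn-Banach theorem would provide an element of $V_u$ whose trace on $I$ is $w_0$. This is impossible, because a step function does not belong to $H^{1/2}$.

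Let $q_2$ be a small constant vector with positive components, and let $q_1$ be $q_2$ plus a small positive multiple of $q_0$. On the support of $q_0$, $\zeta w\to w_0$ uniformly. Thus (5.8) gives
$$\sup_{B_{4\ell}^+}|e(v)|\ge c\kappa^{-1/2}\ell^{\beta-1}.$$
By (5.1), $\ell^\beta\ge\exp(-Cc_2L/c_1)\ge\kappa^{1/4}$ if $c_2/c_1$ is small. Inserting $\ell^{-1}=\kappa^{1/8}\sqrt\eta$ completes the proof. □

## 6. Loss of uniqueness and coercivity

### 6.1. A family of exact solutions

We will prescribe the state and read off $\varphi^-$ from (EL). The strain may be unbounded at $\mathcal V$, so we first correct $\varphi_0$ slightly.

Let $\chi$ be a fixed radial cut-off function that vanishes on $B_{5R}$ and equals one outside $B_{6R}$. Let $\chi_v$ be a cut-off function that equals one within distance $r_v$ of $\mathcal V$ and vanishes beyond distance $2r_v$, with $|\nabla^j\chi_v|\le C_jr_v^{-j}$. The next lemma is proven in Appendix A.2.

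**Lemma 6.1.** *Let $q\in\{q_1,q_2\}$. There is a continuous curve $[0,1]\ni t\mapsto(u_t,\psi_t)\in V_u\times W^{2,p_1/2}$, starting at zero, such that $\varphi_t:=\varphi_0-\chi\psi_t$ satisfies $u_t=u(\varphi_t,tq)$ and*

$$-\varepsilon\Delta\psi_t+\psi_t/\varepsilon=(1-\kappa)\chi_v\varphi_t|e(u_t)|_{\mathbb C}^2,\qquad\partial_n\psi_t=0.\tag{6.1}$$

*Moreover,*
$$\|\psi_t\|_\infty+\|\psi_t\|_{H^1}\le\kappa^2,\qquad\|u_t\|_{W^{1,p_0}(\Omega\setminus B_{2R})}\le C/\kappa.$$
*On $\{x\in\overline\Omega:|x|\ge3R,\ \operatorname{dist}(x,\mathcal V)\ge r_v/2\}$ both functions are smooth, with $|\nabla^ju_t|+|\nabla^j\psi_t|\le C_jr_v^{-j}$ for $j\ge1$.*

We apply Proposition 5.3 to the endpoints of the two curves, and keep a load $q$ for which the maximum is attained.

On $B_{5R}^+$ we have $\varphi_t=\varphi_0$, so $u_t$ is smooth there up to the flat boundary. For $|x|\le4R$, rescale $B_{\omega(x)}(x)$ to unit size and divide the equation by $g(\varphi_0(x))$. By (5.3), the resulting coefficient is bounded in $C^8$ and bounded away from zero. Korn's inequality and the local elliptic estimates give

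$$|e(u_t)(x)|+\omega(x)|\nabla e(u_t)(x)|\le C\Big(\frac{\|e(u_t)\|_{L^2(\Omega\cap B_{\omega(x)}(x))}}{\omega(x)}+\frac t\kappa\Big)\le\frac C{\kappa\,\omega(x)}.\tag{6.2}$$

The first inequality also applies to $u_t-u_{t'}$, with $|t-t'|$ in place of $t$. Hence
$$S(t):=\max_{\overline{B_{4R}^+}}|e(u_t)|_{\mathbb C}$$
is continuous. Since $S(0)=0$ and $S(1)\ge c\kappa^{-1/8}\sqrt\eta$, there is a first $t_1\in(0,1)$ with $S(t_1)=2\sqrt\eta$.

We now define $f_t$, $d_t$ and $\varphi_t^-$ by

$$f_t:=\varepsilon\Delta\varphi_t+\frac{1-\varphi_t}\varepsilon-(1-\kappa)\varphi_t|e(u_t)|_{\mathbb C}^2,\qquad\eta d_t+\gamma(d_t^+)^3=f_t,\qquad\varphi_t^-:=\varphi_t-d_t.\tag{6.3}$$

**Lemma 6.2.** *For suitable $c_1,c_2$ and $0\le t\le t_1$, the data $(tq,\varphi_t^-)$ belong to $\mathcal D(D)$, and $\mathbf u_t:=(u_t,\varphi_t)$ solves (EL) for these data.*

*Proof.* Within distance $r_v$ of $\mathcal V$, equation (6.1) gives $f_t=2\sqrt\kappa/\varepsilon$. Thus $f_t$ is smooth on $\overline\Omega$. The scalar map $f\mapsto d$ in (6.3) is increasing and $C^2$, fixes zero, and has Lipschitz constant $1/\eta$ for every $\gamma$. Hence $\varphi_t^-\in W^{2,p_1/2}$. Since $\partial_n\varphi_t=0$, (EL) holds by construction. It remains to verify the bounds on $\varphi_t^-$.

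Outside $B_{3R}$, Lemma 6.1 and $\eta\ge r_v^{-4}$ give $|d_t|+|\nabla d_t|\le Cr_v\le C\kappa$. As $\varphi_0=1-2\sqrt\kappa$ there, we have $0\le\varphi_t^-\le1$.

On $B_{3R}^+$ we use the weight
$$\varrho(x):=\min\Big\{1,\frac{\ell^2}{\kappa^2(|x|+\ell)^2}\Big\}.$$
The definition of $\ell$, the bound $S(t)\le2\sqrt\eta$ and (6.2) yield

$$\omega^{-2}\le\kappa^{1/8}\eta\varrho,\qquad\big(|e(u_t)|+\omega|\nabla e(u_t)|\big)^2\le C\eta\varrho.\tag{6.4}$$

Together with (5.3) and $1/\varepsilon\le\kappa^{1/8}\eta\varphi_0$, this implies

$$-C\eta\varphi_0\varrho\le f_t\le\varphi_0\big(C\kappa^{1/8}\eta-\tfrac12|e(u_t)|_{\mathbb C}^2\big),\qquad|d_t|\le C\varrho,\qquad|\nabla d_t|\le C\varphi_0\varrho/\omega.\tag{6.5}$$

In particular,
$$0<(1-C\kappa^{1/8})\varphi_0\le\varphi_t^-\le(1+C\varrho)\varphi_0.$$
On $B_\rho^+$ we have $\varphi_0\le2m\le2c_1$, and we fix $c_1$ so small that $\varphi_t^-\le1$ there. On $B_{3R}^+\setminus B_\rho$ we have $\varrho\le C\kappa^{16}$, so that $\varphi_t^-\le1$ by (5.2), and $|\nabla d_t|=o(1)$.

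Finally, $\|d_t\|=o(1)$, and by (5.1) and $\Lambda\ge\kappa^{-1/3}$,
$$\int_{B_\rho^+}|\nabla d_t|^2\le Cm^2\kappa^{-1/8}\int_{B_\rho^+}\frac{\varrho^2}{(|x|+\ell)^2}\le Cm^2\kappa^{-1/8}L\le CD^2\kappa^{5/24}L.$$
With (5.2) and the bound on $\psi_t$, this gives $\|1-\varphi_t^-\|_{H^1}\le D$ for small $\kappa$. □

### 6.2. Unstable and degenerate solutions

**Lemma 6.3.** *There is a smooth $\mathbf v$ with compact support in $\Omega$ such that $F'(\mathbf u_{t_1})[\mathbf v]<0$.*

*Proof.* Write $S:=2\sqrt\eta$, and let $x_*$ be a point where $S(t_1)$ is attained. By (6.2), $|x_*|\le C\ell/\kappa$. Put $\hat e:=e(u_{t_1})(x_*)/S$, so that $|\hat e|_{\mathbb C}=1$.

We first find a vector $a_*$ and a unit vector $n$ such that $e^\sharp:=a_*\odot n$ satisfies
$$|e^\sharp|_{\mathbb C}^2=\mathbb C\hat e:e^\sharp=:\Pi\in[\tfrac12,1].$$
If $\det\hat e\le0$, then $\hat e$ itself is a symmetrized tensor product, and we take $e^\sharp=\hat e$. Otherwise, let $n$ be an eigenvector for the eigenvalue of larger modulus, and let $e^\sharp$ be the $\mathbb C$-orthogonal projection of $\hat e$ onto $\mathbb R\,n\otimes n$. With the eigenvalue ratio $\tau\in(0,1]$ and $\lambda':=\lambda/(\lambda+2\mu)\ge0$, we get
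$$\Pi=\frac{(1+\lambda'\tau)^2}{1+2\lambda'\tau+\tau^2}\ge\frac12.$$
In both cases $|a_*|\le C$.

For small $\vartheta>0$, let $\mathcal B\subset\Omega$ be the disc with radius $r_0:=\vartheta\omega(x_*)$ and center $x':=x_*+(0,r_0)$. By (5.3) and (6.4), on $\mathcal B$ we have
$$\varphi_0=\varphi_0(x_*)(1+O(\vartheta)),\qquad e(u_{t_1})=S(\hat e+O(\vartheta)).$$
Hence $f_{t_1}<0$ on $\mathcal B$ by (6.5). Thus $d_{t_1}<0$, and the penalty term in (2.1) vanishes there.

Fix $0\ne\zeta_0\in C_c^\infty(B_1)$. With $y:=(x-x')/r_0$, set
$$v^\varphi:=\zeta_0(y)\cos(k\,n\cdot y),\qquad v^u:=-\frac85\,\frac{S\,r_0}{k\,\varphi_0(x_*)}\,\zeta_0(y)\sin(k\,n\cdot y)\,a_*.$$
For large $k$ we have $\|v^\varphi\|^2\ge c|\mathcal B|$, uniformly in $n$, and
$$e(v^u)=-\frac85\,\frac{S}{\varphi_0(x_*)}\big(v^\varphi e^\sharp+O(1/k)\big).$$
Since $g(\varphi_0)\le\frac54\varphi_0^2$, the first integral in (2.1) is at most
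$$\Big(\tfrac{16}5\Pi-\tfrac{32}5\Pi+1+C(\vartheta+k^{-1}+\kappa)\Big)S^2\|v^\varphi\|^2.$$
As $\Pi\ge\frac12$, we can fix $\vartheta$ and $k$ so that this is at most $-\frac12S^2\|v^\varphi\|^2=-2\eta\|v^\varphi\|^2$. By (6.4), the second integral is at most
$$\big(C\omega(x_*)^{-2}+\varepsilon^{-1}+\eta\big)\|v^\varphi\|^2=(1+o(1))\,\eta\|v^\varphi\|^2.$$
The sum is negative. □

We can now prove the lower bound.

**Theorem 6.4.** *Under Assumption 2.1 there are $c_2,k_0,\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$, $\gamma>0$, $D\in[D_0,\infty]$ and $\kappa^{-k_0}\le\eta\le e^{c_2\Lambda}$.*

1. *For some data in $\mathcal D(D)$, (EL) has at least two solutions.*
2. *For some $(\bar q,\varphi^-)\in\mathcal D(D)$, (EL) has a solution $\bar{\mathbf u}$ at which $F'(\bar{\mathbf u})$ is positive semidefinite with nontrivial kernel. Here $\bar\varphi>0$, $e(\bar u)\in L^{p_0}$, $\bar q\in L^\infty$ and $\|\bar q\|_Q\le M/2$, and the components of $\bar q$ have a positive lower bound.*

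*Proof.* By Lemma 6.3, the solution $\mathbf u_{t_1}$ does not minimize $\mathcal E$. Lemma 3.1 provides a second solution, which proves 1.

Let $H_t$ be the operator $F'(\mathbf u_t)$ for the data $(tq,\varphi_t^-)$, $0\le t\le t_1$. With all parameters fixed, $e(u_t)$ is continuous in $L^2$ and bounded in $L^{p_0}$, hence continuous in $L^{p_1}$. Further, $\varphi_t$ is continuous in $L^\infty$, and $d_t$ is continuous in $L^1$ with $|d_t|\le1$. By (2.1), $t\mapsto H_t$ is continuous in the operator norm.

The operator $H_0$ is coercive, while $H_{t_1}$ is not. Coercivity is an open condition, so there is a first $t_*>0$ at which it fails, and $H_{t_*}$ is positive semidefinite. If its kernel were trivial, it would be invertible by Lemma 3.2, and hence coercive. Thus $\bar q:=t_*q$, $\varphi^-:=\varphi^-_{t_*}$ and $\bar{\mathbf u}:=\mathbf u_{t_*}$ have the properties in 2. □

The range of $\eta$ in Theorem 6.4 is nonempty for small $\kappa$. Together with Theorem 4.3 we obtain:

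**Corollary 6.5.** *Under Assumption 2.1, for small $\kappa$, all $\gamma>0$ and all $D\in[D_0,\infty]$,*
$$c_2\Lambda\le\log\eta_*(\kappa,\gamma,D)\le C_1\Lambda.$$
*In particular, $\log\eta_*\asymp\kappa^{-1/3}L^{2/3}$ for fixed finite $D$, and $\log\eta_*\asymp\kappa^{-1/2}L$ for $D=\infty$.*

## 7. Consequences for the SQP method

Nonuniqueness alone does not exclude a local convergence theorem. We show that the degenerate solutions of Theorem 6.4 do. In this section, constants may depend on all data.

For $y=(\mathbf u,q,\mathbf z)$, let $\mathcal L(y):=J(\mathbf u,q)-\langle F(\mathbf u)-Bq,\mathbf z\rangle$. With $Q_{\rm ad}:=\{q\in Q:q_a\le q\le q_b\}$, the optimality system of (NLP) for $q\in Q_{\rm ad}$ is

$$F(\mathbf u)=Bq,\qquad F'(\mathbf u)\mathbf z=(u-u_d,0),\qquad(z^u+\alpha q,\tilde q-q)_Q\ge0\quad\forall\,\tilde q\in Q_{\rm ad}.\tag{7.1}$$

Algorithm 4.3 of [1] stops if $y^k$ satisfies (7.1). Otherwise it solves, with $\mathbf d=(\mathbf u-\mathbf u^k,q-q^k)$,

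$$\begin{aligned}&\min\ J'(\mathbf u^k,q^k)\mathbf d+\tfrac12\mathcal L''(y^k)[\mathbf d,\mathbf d]\\&\text{s.t. }F(\mathbf u^k)+F'(\mathbf u^k)(\mathbf u-\mathbf u^k)=Bq,\quad q\in\mathcal K.\end{aligned}\tag{QP$_k$}$$

We allow any closed convex set $\mathcal K\subset Q_{\rm ad}$ that contains the optimal control. This covers the unlocalized subproblem and all localized variants in [1].

**Theorem 7.1.** *Let the parameters, $\bar q$, $\varphi^-$ and $\bar{\mathbf u}$ be as in part 2 of Theorem 6.4. Let $\alpha>0$ be arbitrary, and set $u_d:=\bar u$, $q_a:=\bar q$, $q_b:=2\bar q$ and $\bar y:=(\bar{\mathbf u},\bar q,0)$. Then all admissible controls have norm at most $M$, and the following holds.*

1. *The pair $(\bar{\mathbf u},\bar q)$ is the unique global minimizer of (NLP), and $\bar y$ satisfies (7.1). The control constraint is strongly active everywhere, and $\mathcal L''(\bar y)[\mathbf d,\mathbf d]\ge\alpha\|d^q\|_Q^2$ for all directions $\mathbf d$.*
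2. *Every neighborhood of $\bar y$ in $W\times L^\infty\times W$ contains a triple different from $\bar y$ that solves both (7.1) and its linearization at $\bar y$. Thus (7.1) is not strongly regular at $\bar y$, and the algorithm started at such a triple does not converge to $\bar y$.*
3. *There are $\mathbf v\in W$ and $c>0$ such that, for all small $\tau>0$, the subproblem at $(\bar{\mathbf u}+\tau\mathbf v,\bar q,0)$ has a unique solution $(\mathbf u^+,q^+)$, and*
$$\|\mathbf u^+-\bar{\mathbf u}\|_V\ge c\,\tau.$$

*Proof.* Every feasible pair satisfies $J\ge\frac\alpha2\|\bar q\|_Q^2$, with equality only for $q=\bar q$ and $u=\bar u$. For given $u$ the phase-field equation is strictly monotone, so then also $\varphi=\bar\varphi$. The rest of 1 holds because the adjoint state is zero and $\alpha\bar q$ has a positive lower bound.

Let $H:=F'(\bar{\mathbf u})$. By Lemma 3.2, $\ker H$ is a finite dimensional subspace of $W$. Fix $0\ne\mathbf z\in\ker H$. Since $z^u$ is bounded, $\tau z^u+\alpha\bar q\ge0$ for small $|\tau|$. The triples $(\bar{\mathbf u},\bar q,\tau\mathbf z)$ then prove 2.

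For 3, we take $\mathbf v=(v,0)$ with $v\in W_D^{1,p_0}$. By (2.1),
$$F'(\bar{\mathbf u}+\tau\mathbf v)=H+\tau H^{(1)}+\tau^2H^{(2)},$$
where $H^{(2)}\ge0$, $H^{(2)}\mathbf v=0$, and
$$H^{(1)}[\mathbf w]=2(1-\kappa)\int_\Omega2\bar\varphi\,w^\varphi\,\mathbb Ce(v):e(w^u)+(w^\varphi)^2\,\mathbb Ce(\bar u):e(v).$$

*Choice of $v$.* Let $0\ne\mathbf w\in\ker H$. Then $w^\varphi\ne0$ by (2.1). For $v=-\bar u$, testing $H\mathbf w=0$ with $(0,w^\varphi)$ shows that $H^{(1)}[\mathbf w]$ equals twice the second integral in (2.1), evaluated at $w^\varphi$. Hence $H^{(1)}$ is positive definite on $\ker H$, and this persists for $v$ near $-\bar u$.

Next, the quadratic form
$$\mathfrak c(v):=\tfrac12\langle H^{(1)}\mathbf v,\mathbf z\rangle=(1-\kappa)\int_\Omega\bar\varphi\,z^\varphi|e(v)|_{\mathbb C}^2$$
does not vanish identically, because $\bar\varphi z^\varphi$ is continuous and not identically zero. It is therefore nonzero on a dense set. We fix $v$ near $-\bar u$ with $\mathfrak c(v)\ne0$.

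*The subproblem.* Split $\mathbf w\in V$ orthogonally as $\mathbf w_0+\mathbf w_1$ with $\mathbf w_0\in\ker H$. Then
$$H[\mathbf w]\ge c\|\mathbf w_1\|_V^2,\qquad H^{(1)}[\mathbf w]\ge c\|\mathbf w_0\|_V^2-C\|\mathbf w_1\|_V^2.$$
For small $\tau>0$, the operator $F'(\bar{\mathbf u}+\tau\mathbf v)$ is thus coercive with constant $c\tau$.

Since $F(\bar{\mathbf u}+\tau\mathbf v)$ is a quadratic polynomial in $\tau$, the linearized state equation for $\mathbf x:=\mathbf u-\bar{\mathbf u}$ is exactly

$$(H+\tau H^{(1)}+\tau^2H^{(2)})\mathbf x=B(q-\bar q)+\tfrac{\tau^2}2H^{(1)}\mathbf v.\tag{7.2}$$

It has a unique solution $\mathbf x(q)$, which lies in $W$ by Lemma 3.2, and $\|\mathbf x(\bar q)\|_V\le C\tau$. Because the current adjoint state is zero, the objective of (QP$_k$) equals $J$ up to a constant. It is strongly convex in $q$, so there is a unique solution $q^+$. Put $\mathbf x^+:=\mathbf x(q^+)$.

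*The error estimate.* Testing the variational inequality of the subproblem with $\bar q\in\mathcal K$ gives
$$\alpha(q^+,q^+-\bar q)_Q\le\big(x^{+,u},\,x^u(\bar q)-x^{+,u}\big)\le C\tau\|\mathbf x^+\|_V.$$
As $q^+\ge\bar q\ge c$, it follows that $\|q^+-\bar q\|_{L^1(\Gamma)}\le C\tau\|\mathbf x^+\|_V$. Finally, we test (7.2) with $\mathbf z$ and use $H\mathbf z=0$:
$$\tau^2|\mathfrak c(v)|\le C\tau\|\mathbf x^+\|_V+\|z^u\|_\infty\|q^+-\bar q\|_{L^1(\Gamma)}\le C\tau\|\mathbf x^+\|_V.$$
This proves 3. □

Part 3 concerns a single step. It shows that no superlinear error estimate holds near $\bar y$, even for the state alone and even if the control and the adjoint state are initialized exactly.

Theorem 7.1 does not contradict Theorems 6.11 and 7.5 of [1], which assume that $\eta$ is large enough. It shows that a lower bound on $\eta$ that guarantees their conclusions for all data in $\mathcal D(D)$ must be at least $e^{c_2\Lambda}$.

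## Appendix A. Auxiliary results

### A.1. Conical balls

**Lemma A.1.** *There are $c_0,R_0\in(0,1)$ such that, for all $x\in\overline\Omega$, $r\le R_0$ and $n\in\mathbb N$, some conical ball $B_{r'}(x')$ satisfies*
$$B_{c_08^{-n}r}(x)\subset B_{2^{-n}r'}(x'),\qquad B_{r'}(x')\subset B_r(x).$$

*Proof.* Since $\Omega$ is a polygon, there are $R_0<1$ and $\beta_0\le1/4$ such that $B_s(x')$ is conical whenever $x'\in\mathcal V$ and $s\le R_0$, or $x'\in\partial\Omega$ and $s\le\beta_0\operatorname{dist}(x',\mathcal V)$. Put $r_i:=(\beta_02^{-n-2})^ir$.

- If $\operatorname{dist}(x,\mathcal V)\le r_1$, let $x'$ be a nearest point of $\mathcal V$ and $r'=r/2$.
- Otherwise, if $\operatorname{dist}(x,\partial\Omega)\le r_2$, let $x'$ be a nearest boundary point and $r'=\beta_0r_1/2$.
- In the remaining case, let $x'=x$ and $r'=r_2$.

In each case the ball is conical and contained in $B_r(x)$, and $B_{r_3}(x)\subset B_{2^{-n}r'}(x')$. Take $c_0=(\beta_0/4)^3$. □

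### A.2. Proof of Lemma 6.1

Let $\|\psi\|_\infty\le\kappa^2$ and $\varphi=\varphi_0-\chi\psi$. Outside $B_R$ we have $1/4\le g(\varphi)\le1$. Suppose that $v\in V_u$ solves
$$(g(\varphi)\mathbb Ce(v)+G,e(\tilde v))=(\tilde q,\tilde v)_Q\qquad\forall\,\tilde v\in V_u,$$
with $G\in L^{p_0}$. Multiply $v$ by a fixed cut-off function that vanishes on $B_R$ and equals one outside $B_{2R}$. The product solves an elasticity problem with coefficient $\max\{g(\varphi),1/4\}$. Its right-hand side is bounded in $W^{-1,p_0}$ by $C(\|\tilde q\|_Q+\|G\|_{L^{p_0}}+\|v\|_{H^1})$. Thus (E1) and the energy estimate give

$$\|v\|_{H^1}+\|v\|_{W^{1,p_0}(\Omega\setminus B_{2R})}\le C\kappa^{-1}\big(\|\tilde q\|_Q+\|G\|_{L^{p_0}}\big).\tag{A.1}$$

For $u=u(\varphi,tq)$, this bound is $C/\kappa$. For the difference of the displacements belonging to $(\psi,t)$ and $(\tilde\psi,\tilde t)$, we use $G=(g(\varphi)-g(\tilde\varphi))\mathbb Ce(\tilde u)$, which vanishes on $B_{5R}$. The bound is then $C\kappa^{-2}(\|\psi-\tilde\psi\|_\infty+|t-\tilde t|)$.

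Let $\mathcal T_t\psi$ solve (6.1) with the right-hand side evaluated at $(u,\varphi)$. On the support of $\chi_v$, Hölder's inequality from $L^{p_0/2}$ to $L^{p_1/2}$ gains a factor $Cr_v^{s_0}=C\kappa^5$. By (E2),
$$\|\mathcal T_t\psi\|_{W^{2,p_1/2}}\le C\kappa^3,\qquad\|\mathcal T_t\psi-\mathcal T_{\tilde t}\tilde\psi\|_{W^{2,p_1/2}}\le C\kappa^2\big(\|\psi-\tilde\psi\|_\infty+|t-\tilde t|\big).$$
The space $W^{2,p_1/2}$ embeds into $H^1\cap C^{0,\vartheta}$ for some $\vartheta>0$. For small $\kappa$, $\mathcal T_t$ is therefore a contraction of $\{\|\psi\|_\infty\le\kappa^2\}$. Its fixed point $\psi_t$ and the associated displacement have the asserted norm bounds and depend continuously on $t$.

It remains to prove the pointwise estimates. Let $|x|\ge3R$ and $\operatorname{dist}(x,\mathcal V)\ge r_v/2$. For a fixed small $c$, the ball $B_{cr_v}(x)$ meets $\partial\Omega$ in at most one segment, which carries a single boundary condition. Put
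$$\hat\psi(y):=\psi_t(x+r_vy),\qquad\hat u(y):=u_t(x+r_vy)-u_t(x'),$$
where $x'$ is a point of that segment, or $x'=x$ if there is none.

On the rescaled domain, $\hat\psi$ is bounded in $C^{0,\vartheta}$, and $\|\hat u\|_{W^{1,p_0}}\le Cr_v^{1-2/p_0}/\kappa\le C$. With $\hat\varphi=1-2\sqrt\kappa-\hat\chi\hat\psi$, these functions solve
$$\operatorname{div}\big(g(\hat\varphi)\mathbb Ce(\hat u)\big)=0,\qquad-\varepsilon\Delta\hat\psi+r_v^2\hat\psi/\varepsilon=(1-\kappa)\hat\chi_v\hat\varphi|e(\hat u)|_{\mathbb C}^2.$$
The boundary data are constant and bounded, $g(\hat\varphi)\ge1/4$, and the rescaled cut-off functions have uniformly bounded derivatives.

We apply the Schauder estimates alternately to the two equations on shrinking balls. This bounds $\hat u$ in $C^{1,\vartheta}$, then $\hat\psi$ in $C^{2,\vartheta}$, then $\hat u$ in $C^{3,\vartheta}$, and so on, independently of $\kappa$. Scaling back gives the claim. □
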